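\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\elo}{\underline{\varepsilon}}
\newcommand{\ehi}{\overline{\varepsilon}}
\newcommand{\alo}{\underline{a}}
\newcommand{\ahi}{\overline{a}}
\newcommand{\mlo}{\underline{\mu}}
\newcommand{\mhi}{\overline{\mu}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\huge Optimal Logarithmic Regret for\\ Risk-Sensitive Pricing of Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A utility pays its customers a daily price for reducing their consumption. The total reduction is an unknown affine function of the price plus a shock of unknown distribution, and the utility's payoff is the $\alpha$-quantile of its net savings. For bounded shocks with a bi-Lipschitz distribution function, Khezeli and Bitar proved a regret bound of $O(\sqrt{T}\log T)$ over $T$ days. We show that, under the same assumptions, the optimal order is $\log T$. One deterministic policy attains this order for every sequence of wholesale prices, even if the optimal price sometimes lies on the boundary of the admissible range. The policy is not told the horizon, the support of the shocks, or the Lipschitz constant. When optimal prices are interior and wholesale prices vary even slightly, we also determine the optimal coefficient of $\log T$, and show that the same policy attains it.
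\end{abstract}

\section{Introduction}

In a price-based \emph{demand response} (DR) program, a utility pays customers to consume less on days when wholesale electricity is expensive. The best payment depends on how strongly customers react to it, and the utility can find this out only by varying the payment. Such experiments cost money. How much must be spent on them is a basic question in the design of these programs.

Khezeli and Bitar \cite{KB} posed this question for a risk-sensitive utility that faces an unknown affine demand curve and an unknown shock distribution. Their policy combines least squares with price perturbations of order $t^{-1/4}$. Their main theorem bounds its regret by $O(\sqrt T\log T)$. They also obtain $O(\log^2T)$ when the wholesale price moves by at least a fixed amount every day.

\emph{Contribution and Related Work:} \ We prove three results for the model of \cite{KB}.
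\begin{enumerate}[1)]
\item A single policy has regret $O(\log T)$ for every sequence of wholesale prices, constant sequences included (Theorem~\ref{thm:main}). We add no assumption. We also drop the condition, implicit in \cite{KB}, that the price constraints never bind.
\item Under a weak dispersion condition, the regret of this policy is at most
\[
\Big(\frac{\alpha(1-\alpha)}{4aF'(q)^2}+o(1)\Big)\log T,
\]
where $a$ is the slope of demand and $F'(q)$ is the shock density at its $\alpha$-quantile (Theorem~\ref{thm:sharp}).
\item When optimal prices are interior, no policy has a smaller coefficient in the local minimax sense, whatever the wholesale prices (Theorem~\ref{thm:lower}).
\end{enumerate}

Square-root regret is the usual benchmark when both coefficients of a demand curve are unknown \cite{BR,dBZ,KZ}. Keskin and Zeevi \cite{KZ} show that it cannot be avoided for linear demand with Gaussian shocks. In the DR literature, the least squares approach has been extended to two-settlement markets \cite{KB2} and to distribution networks \cite{MD}. Logarithmic regret is known for other DR objectives, such as tracking a dispatch level \cite{JTZ} or serving a time-varying curtailment requirement \cite{LWZ}.

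Our starting point is that the shock density allowed in \cite{KB} jumps at both ends of its support. It is well known that such jumps allow regression coefficients to be estimated at rate $1/n$ \cite{Smith,CH}, for example by the Chebyshev fit \cite{YN}. Set membership identification exploits the same effect \cite{LYCKW}. Closest to our work in this respect, Xu and Li \cite{XL} use set membership estimation to obtain $O(\log T)$ regret in linear contextual bandits. Their guarantee requires the exact noise bound to be known. Here the support is unknown, a quantile must be learned as well, and the prices need not provide persistent excitation. Our main tool is a pair of Chebyshev fits, tilted in opposite directions, which bracket the true slope up to $O(t^{-1/2})$ under \emph{every} pricing policy. The idea of biasing an estimation criterion to induce exploration goes back to Kumar and Becker \cite{KuB}. Our lower bound uses the van Trees inequality, as does that of \cite{KZ}.

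\emph{Organization:} \ Section~\ref{sec:model} recalls the model. Section~\ref{sec:learning} introduces the estimators and Section~\ref{sec:policy} the policy. Section~\ref{sec:regret} states the regret bounds, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the appendices.

\section{Model}\label{sec:model}

\subsection{Responsive Demand Model}
On day $t=1,2,\dots$ the utility posts a price $p_t$ and observes the aggregate reduction
\begin{equation*}
D_t=ap_t+b+\eps_t .
\end{equation*}
The coefficients $a\in[\alo,\ahi]$ and $b\in[0,\overline b]$ are unknown. Their bounds are known, and $\alo>0$. The shocks are independent, with mean zero and a common unknown distribution function $F$. The following is Assumption~1 of \cite{KB}.

\begin{assumption}\label{ass}
The shocks take values in a bounded interval $[\elo,\ehi]$, and for some $L\ge1$,
\[
|x-x'|/L\le|F(x)-F(x')|\le L|x-x'|
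\]
for all $x,x'\in[\elo,\ehi]$.
\end{assumption}

The utility knows none of $\elo$, $\ehi$ and $L$. The left inequality implies that $W:=\ehi-\elo\le L$, that $F^{-1}$ is $L$-Lipschitz, and that for all $x\ge0$,
\begin{equation}\label{eq:edge}
\begin{aligned}
\Pb\{\eps_t-\elo<x\}&\ge\min\{1,x/L\},\\
\Pb\{\ehi-\eps_t<x\}&\ge\min\{1,x/L\}.
\end{aligned}
\end{equation}

\begin{remark}[On the Shock Distribution]
Property \eqref{eq:edge} is the reason why the lower bound of \cite{KZ} does not apply. It holds for uniform and truncated normal shocks. If the density tends to zero at an end of the support, as it does for a sum of several independent uniform shocks, then Assumption~\ref{ass} fails and we make no claim.
\end{remark}

\subsection{Utility Model and Pricing Policies}
Let $c_t\in[0,\overline c]$ be the wholesale price on day $t$ minus the retail price. The sequence $\{c_t\}$ is deterministic and arbitrary, and $c_t$ is revealed before $p_t$ is chosen. A \emph{feasible policy} selects $p_t\in[0,c_t]$ as a function of $c_1,\dots,c_t$ and $D_1,\dots,D_{t-1}$.

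Fix $\alpha\in(0,1)$, and put $q:=F^{-1}(\alpha)$ and $y:=b+q$. The \emph{risk-sensitive revenue} at a price $p\in[0,c_t]$ is the $\alpha$-quantile of the net savings $(c_t-p)D_t$, namely
\[
r_t(p):=(c_t-p)(ap+y).
\]
Let $\Pi_t$ denote projection onto $[0,c_t]$. The oracle optimal price is
\begin{equation*}
p_t^*=\Pi_t(u_t),\qquad u_t:=\frac{c_t}{2}-\frac{y}{2a}.
\end{equation*}

\subsection{Performance Metric}
The loss on day $t$ is
\begin{align*}
\Delta_t&:=r_t(p_t^*)-r_t(p_t)\\
&\phantom{:}=a\big[(p_t-u_t)^2-(p_t^*-u_t)^2\big]\ \ge\ a(p_t-p_t^*)^2,
\end{align*}
and the \emph{regret} of a policy $\pi$ is $\Delta^\pi(T):=\sum_{t\le T}\E\Delta_t$. The analysis in \cite{KB} takes $p_t^*=u_t$, which presumes that $u_t\in[0,c_t]$ on all days. We call this the \emph{interior case}. In it, $\Delta_t=a(p_t-p_t^*)^2$.

Throughout, $x^+:=\max\{x,0\}$ and $\|X\|_r:=(\E|X|^r)^{1/r}$. The letter $C$ denotes a finite constant that may change from line to line. It depends only on $\alo,\ahi,\overline b,\overline c,L$ and the tuning parameter $\rho$ introduced next.

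\section{Demand Model Learning}\label{sec:learning}

\subsection{Parameter Estimation}
For a candidate slope $s$, define the range of the residuals
\[
W_t(s):=\max_{k\le t}(D_k-sp_k)-\min_{k\le t}(D_k-sp_k).
\]
This function is convex and piecewise linear, and the Chebyshev fit minimizes it. The true slope satisfies $W_t(a)\le W$. The next lemma says that no fixed slope does much better, however the prices are chosen.

\begin{lemma}[Range of the Residuals]\label{lem:range}
Let $g_t(h):=(W-W_t(a+h))^+$. Under every feasible policy,
\[
\|g_t(h)\|_4\le 32L/t\qquad\text{for all }h\in\mathbb R,\ t\ge1 .
\]
\end{lemma}

Fix any $\rho>0$ and let $\eta_t:=\rho/\sqrt t$. The \emph{tilted Chebyshev fits} are
\begin{equation}\label{eq:tilt}
a_t^{\pm}\in\operatorname*{arg\,min}_{s\in[\alo,\ahi]}\ \{W_t(s)\mp\eta_ts\}.
\end{equation}
Each solves a linear program. Here and below, ties are broken by a fixed rule. Comparing each fit with the other in \eqref{eq:tilt} shows that $a_t^-\le a_t^+$. We call $S_t:=[a_t^-,a_t^+]$ the set of \emph{plausible slopes}, and write $\omega_t$ for its length.

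\begin{proposition}\label{prop:cover}
Under every feasible policy, for all $h>0$ and $t\ge1$,
\[
\Pb\{\dist(a,S_t)\ge h\}\le2\Big(\frac{32L}{\rho h\sqrt t}\Big)^4 .
\]
\end{proposition}

No price dispersion is needed here. If the prices carry little information, then $S_t$ is wide, and the utility can see that it is.

\subsection{Quantile Estimation}
As in \cite{KB}, we estimate the quantile from residuals. Let $\widehat y_t(s)$ be the $\lceil\alpha t\rceil$-th smallest of the numbers $D_k-sp_k$, $k\le t$. At the true slope, $\zeta_t:=\widehat y_t(a)-y$ is the error of the empirical $\alpha$-quantile of $\eps_1,\dots,\eps_t$. It has the law of $F^{-1}(\beta_t)-F^{-1}(\alpha)$, where $\beta_t$ is the $\lceil\alpha t\rceil$-th smallest of $t$ independent uniform variables on $[0,1]$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:quantile}
\Pb\{|\zeta_t|>Lx\}\le\Pb\{|\beta_t-\alpha|>x\}\le2e^{-2tx^2}
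\end{equation}
for $x>0$; compare \cite[Proposition~1]{KB}.

\section{Design of Pricing Policies}\label{sec:policy}

\subsection{Plausible Myopic Prices}
A utility that believed the slope to be $s$ would estimate $u_{t+1}$ by
\[
\widehat u_{t+1}(s):=\frac{c_{t+1}}2-\frac{\widehat y_t(s)}{2s}.
\]
The ratio $\widehat y_t(s)/s$ is an order statistic of the numbers $D_k/s-p_k$. Hence $\widehat u_{t+1}$ is Lipschitz on $[\alo,\ahi]$ with constant
\[
K:=(\ahi\,\overline c+\overline b+L)/(2\alo^2).
\]
Define the compact intervals
\[
U_t:=\widehat u_{t+1}(S_t),\qquad P_t:=\Pi_{t+1}(U_t).
\]
The elements of $P_t$ are the \emph{plausible prices} for day $t+1$. We write $\ell_t$ for the length of $P_t$. Both intervals have length at most $K\omega_t$. The error $e_t:=\dist(u_{t+1},U_t)$ is at most $|\zeta_t|/(2a)+K\dist(a,S_t)$. Integrating the tail bounds in Proposition~\ref{prop:cover} and \eqref{eq:quantile} gives
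\begin{equation}\label{eq:e}
\|e_t\|_3\le C/\sqrt t .
\end{equation}

\subsection{Tilted Chebyshev Policy}
Let the \emph{pivot} $\nu_t$ be the price posted on a day $k\le t$ that maximizes the residual $D_k-\frac12(a_t^-+a_t^+)p_k$. Informally, the plausible demand lines all pass through nearly the same point above $\nu_t$, so prices far from $\nu_t$ are the ones that tell them apart.

The \emph{tilted Chebyshev policy} posts $p_1=0$. On day $t+1$ it applies one of three rules.
\begin{enumerate}[(i)]
\item \emph{Exploration day:} $c_{t+1}\ge8\eta_t$ and $\ell_t\ge8\eta_t$. Post the endpoint of $P_t$ that is farther from $\nu_t$.
\item \emph{Quiet day:} $c_{t+1}\ge8\eta_t>\ell_t$. Then $P_t$ contains at most one of the prices $0$ and $c_{t+1}$. If it contains one, post that price. Otherwise post the midpoint of $P_t$.
\item \emph{Narrow day:} $c_{t+1}<8\eta_t$. Let $n$ be the number of earlier narrow days. Let $\widetilde y$ be the empirical $\alpha$-quantile of the reductions observed on the latest $\lceil n/2\rceil$ of them, with $\widetilde y=0$ if $n=0$. Post $0$ if $\widetilde y\ge0$, and $c_{t+1}$ otherwise.
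\end{enumerate}
The only parameters used are $\alpha$, $\rho$, $\alo$ and $\ahi$.

\begin{remark}[On Scheduled Perturbations]
Under the perturbed myopic policy of \cite{KB} with a nonzero perturbation, the pricing errors on paired days differ by a constant times $t^{-1/4}$. Its regret is therefore at least of order $\sqrt T$, and a new policy is needed. A smaller schedule of order $t^{-1/2}$ would still be too costly outside the interior case. If $u_t\le-d<0$, a price $p$ loses at least $2adp$, so the cost of a perturbation is linear in its size. For this reason, our policy experiments only when the plausible slopes disagree about the price.
\end{remark}

\section{Bounds on Regret}\label{sec:regret}

We first isolate the cost of exploration.

\begin{lemma}[Daily Loss]\label{lem:loss}
Under the tilted Chebyshev policy, the narrow days up to any $T\ge2$ have total expected loss at most $C\log T$. If day $t+1$ is not narrow, then
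\begin{align}
&|p_{t+1}-p^*_{t+1}|\le\ell_t+e_t,\label{eq:lossA}\\
&\Delta_{t+1}\le a\big(128\eta_t^2+3e_t^2+4K\ell_t\omega_t\mathbf 1\{\ell_t\ge8\eta_t\}\big),\label{eq:lossB}\\
&\Delta_{t+1}\le a\Big(\frac{|\zeta_t|}{2a}+K\max_{s\in S_t}|s-a|\Big)^2.\label{eq:lossC}
\end{align}
\end{lemma}

It remains to control $\ell_t\omega_t$ on exploration days. Call a slope error $h\in\mathbb R$ \emph{alive} at time $t$ if
\[
W_t(a+h)\le W+\eta_t|h|.
\]
This notion is used only in the analysis. Since $W_t$ is convex and $W_t(a)\le W$, the errors that are alive form an interval containing $0$. Comparing $a_t^\pm$ with $a$ in \eqref{eq:tilt} shows that this interval contains $S_t-a$. The interval shrinks over time, because $W_t$ is nondecreasing in $t$ and $\eta_t$ is decreasing.

Let $\lambda_t(h)$ be the conditional probability, given $\eps_1,\dots,\eps_t$, that $h$ is alive at time $t$ but not at time $t+1$. For $h>0$, let $\A_t(h)$ be the event that $h$ or $-h$ is alive at time $t$, and put
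\begin{align*}
\Lambda_t(h)&:=\lambda_t(h)+\lambda_t(-h),\\
G_t(h)&:=g_t(h)+g_t(-h),\\
M_t(h)&:=\kappa\Lambda_t(h)+G_t(h),
\end{align*}
where $\kappa:=\max\{L,\ahi\,\overline c\}$. An error is eliminated at most once, so
\begin{equation}\label{eq:budget}
\sum_{k\ge t}\E\Lambda_k(h)\le2\,\Pb(\A_t(h))\le2 .
\end{equation}

\begin{lemma}[Elimination of Wrong Slopes]\label{lem:kill}
Let $0<h\le\ahi$. Under the tilted Chebyshev policy, the following hold almost surely.
\begin{enumerate}[(a)]
\item If day $t+1$ is an exploration day and $\omega_t>2h$, then
\[
h\ell_t\le2M_t(h)+6h\eta_t .
\]
\item On $\A_t(h)$ there is a random number $\nu$ such that
\[
h|p_{k+1}-\nu|\le M_k(h)+2h\eta_k\quad\text{for }1\le k<t .
\]
\end{enumerate}
\end{lemma}

Part (a) says that, up to small terms, the cost of an exploration day is at most a constant times the probability of eliminating an error of size comparable to $\omega_t$. By \eqref{eq:budget}, each dyadic size of error then costs $O(1)$ over the whole horizon. Only $O(\log T)$ sizes matter, which leads to our main result.

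\begin{theorem}[Logarithmic Regret]\label{thm:main}
Under Assumption~\ref{ass}, for every sequence $\{c_t\}$ in $[0,\overline c]$, the tilted Chebyshev policy satisfies
\[
\Delta^\pi(T)\le C\log T\qquad\text{for all }T\ge2,
\]
where $C$ depends only on $\alo,\ahi,\overline b,\overline c,L$ and $\rho$.
\end{theorem}

The mean square consistency established in \cite{KB} also holds for this policy.

\begin{corollary}[Price Consistency]\label{cor}
In the setting of Theorem~\ref{thm:main}, $\E(p_t-p_t^*)^2\to0$ as $t\to\infty$.
\end{corollary}

\subsection{The Leading Constant under Wholesale Price Variation}
Measure the recent dispersion of the oracle prices by
\[
V_t:=\min_{x\in\mathbb R}\sum_{k=\lceil t/2\rceil+1}^{t}|p_k^*-x| .
\]
In the interior case, $V_t$ is half the same quantity for $\{c_k\}$, and so depends only on the wholesale prices.

\begin{theorem}[Leading Constant]\label{thm:sharp}
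In addition to Assumption~\ref{ass}, suppose that $F$ is differentiable at $q$, that $\inf_tc_t>0$, and that $V_t/\sqrt t\to\infty$. Then the tilted Chebyshev policy, with any $\rho>0$, satisfies
\[
\limsup_{T\to\infty}\frac{\Delta^\pi(T)}{\log T}\le\Gamma:=\frac{\alpha(1-\alpha)}{4aF'(q)^2}.
\]
\end{theorem}

The $O(\log^2T)$ bound of \cite[Theorem~2]{KB} assumes $|c_t-c_{t-1}|\ge\sigma>0$, and its leading coefficient is proportional to $\sigma^{-2}$. In the interior case that assumption gives $V_t\ge\frac\sigma2\lfloor t/4\rfloor$, which is far more dispersion than we need. The constant $\Gamma$ does not depend on $\sigma$.

\subsection{A Matching Lower Bound}
Given an instance $(a,b,F)$, define nearby instances indexed by a small real number $v$. Keep the slope $a$. Multiply the density of $b+\eps_t$ by $(\alpha+v)/\alpha$ below $y$, and by $(1-\alpha-v)/(1-\alpha)$ above $y$. Take the mean of the new law as the intercept, and the centered law as the shock distribution. If $0<b<\overline b$ and $|v|$ is small, this instance belongs to the model, with a Lipschitz constant that tends to $L$ as $v\to0$. Write $\Delta_v^\pi(T)$ for the regret on it.

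\begin{theorem}[Optimality]\label{thm:lower}
In addition to Assumption~\ref{ass}, suppose that $F$ has a density that is continuous at $q$, that $0<b<\overline b$, and that $\inf_tc_t>|y|/a$. Then every feasible policy, even one that is told $a$, satisfies
\begin{equation}\label{eq:lam}
\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \sup_{|v|\le\delta}\frac{\Delta_v^\pi(T)}{\log T}\ge\Gamma .
\end{equation}
If also $V_t/\sqrt t\to\infty$, the tilted Chebyshev policy attains equality, even with $\limsup$ in place of $\liminf$.
\end{theorem}

The condition $\inf_tc_t>|y|/a$ says that the oracle prices stay away from the ends of $[0,c_t]$. Inequality \eqref{eq:lam} needs no dispersion. Thus the order $\log T$ in Theorem~\ref{thm:main} is optimal for each such wholesale price sequence.

\section{Conclusion}\label{sec:conclusion}
The optimal regret in the risk-sensitive pricing model of \cite{KB} is of order $\log T$. Extreme residuals reveal the slope of demand much faster than least squares does, and tilting the Chebyshev fit lets the utility use them without knowing the support of the shocks. With a little variation in wholesale prices, the only first-order cost is that of learning the quantile. For a constant wholesale price, we have determined the order of the regret but not its leading constant, which remains open.

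\appendices

\section{Proofs of Lemma \ref{lem:range} and Proposition \ref{prop:cover}}

\emph{Lemma \ref{lem:range}.} Fix $h$, and write $g_t=g_t(h)$ and $R_k=\eps_k-hp_k$. Then $W_t(a+h)$ is the range of $R_1,\dots,R_t$. Hence $g_t$ is nonincreasing, and $g_1=W\le L$.

Condition on $\eps_1,\dots,\eps_t$, which determine $p_{t+1}$, and suppose that $g_t>0$. The two numbers
\[
(\ehi-hp_{t+1})-\max_{k\le t}R_k,\qquad \min_{k\le t}R_k-(\elo-hp_{t+1})
\]
sum to $g_t$, so one of them is at least $g_t/2$. If $\eps_{t+1}$ falls within $g_t/4$ of the corresponding end of its support, the range grows by at least $g_t/4$, and so $g_{t+1}\le\frac34g_t$. By \eqref{eq:edge}, this has conditional probability at least $g_t/(4L)$.

Let $m_t=\E g_t^4$. Since $1-(3/4)^4\ge1/2$, Jensen's inequality gives
\[
m_{t+1}\le m_t-\frac{\E g_t^5}{8L}\le m_t-\frac{m_t^{5/4}}{8L}.
\]
As long as $m_{t+1}>0$, convexity of $m\mapsto m^{-1/4}$ yields
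\[
m_{t+1}^{-1/4}\ge m_t^{-1/4}+\frac{m_t-m_{t+1}}{4m_t^{5/4}}\ge m_t^{-1/4}+\frac1{32L}.
\]
Together with $m_1^{1/4}\le L$, this gives $m_t^{1/4}\le32L/t$. \qed

\emph{Proposition \ref{prop:cover}.} Suppose that $a_t^+\le a-h$. The convex function $W_t(s)-\eta_ts$ is nondecreasing on $[a_t^+,\ahi]$. Therefore
\[
W_t(a-h)\le W_t(a)-\eta_th\le W-\eta_th,
\]
that is, $g_t(-h)\ge\eta_th$. In the same way, $a_t^-\ge a+h$ implies $g_t(h)\ge\eta_th$. The claim follows from Lemma~\ref{lem:range} and Markov's inequality. \qed

\section{Proof of Lemma \ref{lem:loss}}

\emph{Narrow days.} The set of narrow days is deterministic. On the $k$-th of them, the admissible prices are below $8\eta_k$. Consider the $(n+1)$-th narrow day, $n\ge1$, and let $[0,c]$ be its price range. The days used to form $\widetilde y$ have $k>n/2$, so their reductions differ from the corresponding values of $b+\eps$ by at most $8\ahi\rho\sqrt{2/n}$. Applying \eqref{eq:quantile} to their $\lceil n/2\rceil$ shocks gives $\E|\widetilde y-y|\le C/\sqrt n$.

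The revenue is $cy$ at price $0$, it is $0$ at price $c$, and it never exceeds $ac^2/4+cy^+$. The loss is thus at most $ac^2/4+c|\widetilde y-y|$, which has expectation at most $C/n$. The first narrow day loses at most $C$. Summing over $n$ proves the first claim.

\emph{Other days.} Drop the time indices, and let $u'\in U$ be nearest to $u$. Both $p$ and $\Pi u'$ lie in $P$, and $|\Pi u'-p^*|\le e$. This proves \eqref{eq:lossA}. For every real $x$,
\begin{equation}\label{eq:identity}
\Delta/a=(p-x)^2-(p^*-x)^2+2(p-p^*)(x-u).
\end{equation}
Take $x=u'$, and use $|p^*-u'|\ge|\Pi u'-u'|$ and \eqref{eq:lossA}:
\begin{align*}
\Delta/a&\le(p-u')^2-(\Pi u'-u')^2+2(\ell+e)e\\
&\le2\ell^2+3e^2+2|p-\Pi u'|\,|\Pi u'-u'| .
\end{align*}
On a quiet day, $\ell<8\eta$ and the last term vanishes. Indeed, if $\Pi u'\ne u'$, then $\Pi u'$ is an endpoint of $[0,c]$ that lies in $P$, so it is the posted price. On an exploration day, $\ell>0$, so $U$ meets $[0,c]$ and $|\Pi u'-u'|\le K\omega$. As $\ell\le K\omega$ too, the bound is at most $3e^2+4K\ell\omega$. This proves \eqref{eq:lossB}.

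Finally, $p=\Pi x$ for some $x=\widehat u(s)$ with $s\in S$. The projection property gives $(p-x)^2-(p^*-x)^2\le-(p-p^*)^2$. By \eqref{eq:identity}, $\Delta/a\le(x-u)^2$. Since $|x-u|\le|\zeta|/(2a)+K|s-a|$, we obtain \eqref{eq:lossC}. \qed

\section{Proof of Lemma \ref{lem:kill}}

\emph{Step 1: the probability of elimination.} For $x>0$ define
\begin{align*}
\mhi_t(x)&:=\min_{k\le t}\Big\{p_k+\frac{\ehi-\eps_k}{|x|}\Big\},\\
\mlo_t(x)&:=\max_{k\le t}\Big\{p_k-\frac{\eps_k-\elo}{|x|}\Big\}.
\end{align*}
For $x<0$ use the same formulas with $\ehi-\eps_k$ and $\eps_k-\elo$ exchanged. In both cases,
\begin{equation}\label{eq:mu}
W_t(a+x)-W=|x|\big(\mlo_t(x)-\mhi_t(x)\big),
\end{equation}
and the two extrema are attained, in some order, on the days of largest and smallest residual for the slope $a+x$. For a fixed sign of $x$, the quantity $\mhi_t(x)$ is nonincreasing in both $t$ and $|x|$, and $\mlo_t(x)$ is nondecreasing in both. By \eqref{eq:mu}, $x$ is alive at time $t$ exactly when $\mlo_t(x)\le\mhi_t(x)+\eta_t$.

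Let $x$ be alive at time $t$, with $0<|x|\le\ahi$. Write $p=p_{t+1}$ and omit the argument $x$. If $x>0$, each of the events
\begin{align*}
\eps_{t+1}-\elo&<|x|(p-\mhi_t-\eta_t),\\
\ehi-\eps_{t+1}&<|x|(\mlo_t-p-\eta_t)
\end{align*}
implies $\mlo_{t+1}>\mhi_{t+1}+\eta_{t+1}$, and so eliminates $x$. If $x<0$, the same holds with the left sides exchanged. The right sides are at most $\ahi\,\overline c$, because $\mhi_t\ge0$ and $\mlo_t\le\overline c$. Hence \eqref{eq:edge} gives
\[
|x|\big(\max\{p-\mhi_t,\ \mlo_t-p\}-\eta_t\big)\le\kappa\lambda_t(x).
\]
Now let $\nu$ and $d$ be any numbers with
\begin{equation}\label{eq:near}
\mlo_t(x)-d\le\nu\le\mhi_t(x)+d .
\end{equation}
Then
\[
|p-\nu|\le\max\{p-\mhi_t,\ \mlo_t-p\}+(\mhi_t-\mlo_t)+d.
\]
Also $|x|(\mhi_t-\mlo_t)\le g_t(x)$ by \eqref{eq:mu}. Consequently,
\begin{equation}\label{eq:hazard}
|x|\,|p_{t+1}-\nu|\le\kappa\lambda_t(x)+g_t(x)+|x|(\eta_t+d).
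\end{equation}
This holds pathwise for all $\nu$ and $d$ satisfying \eqref{eq:near}, so $\nu$ may depend on later shocks.

\emph{Step 2: part (a).} For $s\in(a_t^-,a_t^+)$, let $i(s)$ and $j(s)$ be the days of largest and smallest residual. Then $p_{j(s)}-p_{i(s)}$ is a subgradient of $W_t$ at $s$. By \eqref{eq:tilt},
\[
W_t(a_t^\pm)-W_t(s)\le\eta_t|a_t^\pm-s|,
\]
and hence
\begin{equation}\label{eq:subgrad}
|p_{j(s)}-p_{i(s)}|\le\eta_t .
\end{equation}
The largest residual is convex in $s$ and the smallest is concave. Thus $p_{i(s)}$ is nonincreasing in $s$ and $p_{j(s)}$ is nondecreasing. Let $s_0$ be the midpoint of $S_t$, so that $\nu_t=p_{i(s_0)}$. For $s\ge s_0$,
\[
\nu_t-\eta_t\le p_{j(s_0)}\le p_{j(s)}\le p_{i(s)}+\eta_t\le\nu_t+\eta_t,
\]
and for $s\le s_0$,
\[
\nu_t-\eta_t\le p_{i(s)}-\eta_t\le p_{j(s)}\le p_{j(s_0)}\le\nu_t+\eta_t .
\]
With \eqref{eq:subgrad}, this shows that $p_{i(s)}$ and $p_{j(s)}$ are both within $2\eta_t$ of $\nu_t$.

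Since $\omega_t>2h$, we can choose $s\in(a_t^-,a_t^+)$ with $|s-a|\ge h$. The extrema defining $\mhi_t(s-a)$ and $\mlo_t(s-a)$ are attained on the days $i(s)$ and $j(s)$. Therefore
\[
\mhi_t(s-a)\ge\nu_t-2\eta_t,\qquad\mlo_t(s-a)\le\nu_t+2\eta_t .
\]
Let $x\in\{h,-h\}$ have the sign of $s-a$. It is alive because $s-a$ is. By monotonicity in $|x|$, condition \eqref{eq:near} holds with $\nu=\nu_t$ and $d=2\eta_t$. On an exploration day $|p_{t+1}-\nu_t|\ge\ell_t/2$, so \eqref{eq:hazard} proves (a).

\emph{Step 3: part (b).} Let $x\in\{h,-h\}$ be alive at time $t$, and put $\nu=\mhi_t(x)$. At each time $k<t$ the error $x$ is alive, and
\[
\mlo_k(x)-\eta_k\le\mlo_t(x)-\eta_t\le\nu\le\mhi_k(x).
\]
Apply \eqref{eq:hazard} at time $k$ with $d=\eta_k$. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\emph{Theorem \ref{thm:main}.} Let $h_j:=2^{-j}\ahi$ and
\[
J_t:=\{j\ge1:\ h_j\ge2\eta_t/K\}.
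\]
These sets increase with $t$, and $|J_T|\le C\log T$ for $T\ge2$.

Suppose that day $t+1$ is an exploration day. Then $8\eta_t/K\le\omega_t\le\ahi$, so some $h=h_j$ with $j\in J_t$ satisfies $2h<\omega_t\le4h$. Since $7\eta_t\le7\ell_t/8$, Lemma~\ref{lem:kill}(a) gives
\begin{align*}
h\ell_t/8&\le2\kappa\Lambda_t(h)+2G_t(h)-h\eta_t\\
&\le2\kappa\Lambda_t(h)+G_t(h)^2/(h\eta_t).
\end{align*}
Insert this and $\ell_t\omega_t\le4h\ell_t$ into \eqref{eq:lossB}. On every day $t+1$ that is not narrow, we obtain
\begin{equation}\label{eq:master}
\Delta_{t+1}\le C\Big(B_t+\sum_{j\in J_t}\Lambda_t(h_j)\Big),
\end{equation}
where
\[
B_t:=\eta_t^2+e_t^2+\sum_{j\in J_t}\frac{G_t(h_j)^2}{h_j\eta_t}.
\]
Lemma~\ref{lem:range} gives $\|G_t(h_j)^2\|_2\le(64L/t)^2$. Moreover, $\sum_{j\in J_t}1/h_j\le K/\eta_t$. By \eqref{eq:e} and Minkowski's inequality,
\begin{equation}\label{eq:B}
\|B_t\|_{3/2}\le\frac Ct+\frac{K(64L)^2}{t^2\eta_t^2}\le\frac Ct .
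\end{equation}
Sum \eqref{eq:master} over $t<T$ and take expectations. The terms $B_t$ contribute at most $C\log T$. By \eqref{eq:budget}, the other terms contribute at most $C|J_T|\le C\log T$. Day $1$ loses at most $C$, and Lemma~\ref{lem:loss} covers the narrow days. \qed

\emph{Corollary \ref{cor}.} If day $t+1$ is not narrow, then for every $h\in(0,\ahi]$,
\begin{equation}\label{eq:ell}
\ell_t\le2M_t(h)/h+8\eta_t+2Kh .
\end{equation}
This is immediate on a quiet day, and it follows from $\ell_t\le K\omega_t$ if $\omega_t\le2h$. In the remaining case it follows from Lemma~\ref{lem:kill}(a).

For fixed $h$, we have $\E M_t(h)\to0$ by \eqref{eq:budget} and Lemma~\ref{lem:range}. As $h$ is arbitrary and $\ell_t\le\overline c$, it follows that $\E\ell_t^2\to0$ along the days that are not narrow. For those days, the claim follows from \eqref{eq:lossA} and \eqref{eq:e}. On narrow days, $|p_{t+1}-p_{t+1}^*|\le8\eta_t$. \qed

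\section{Proof of Theorem \ref{thm:sharp}}

Since $\inf_tc_t>0$, only finitely many days are narrow. Fix $\gamma\in(0,1]$. Take $t$ so large that no day after $t/2$ is narrow and $h:=\gamma\eta_t\le\ahi$.

\emph{Step 1: errors of order $t^{-1/2}$ are eliminated.} In this step, sums run over $\lceil t/2\rceil\le k<t$. On $\A_t(h)$, take $\nu$ from Lemma~\ref{lem:kill}(b). By \eqref{eq:lossA} and \eqref{eq:ell},
\begin{align*}
V_t&\le\sum_k\big(|p_{k+1}-\nu|+\ell_k+e_k\big)\\
&\le\sum_k\big(3M_k(h)/h+10\eta_k+2Kh+e_k\big).
\end{align*}
Now $\sum_k\E M_k(h)\le2\kappa+\sum_k64L/k\le C$. With \eqref{eq:e}, the last line therefore has expectation at most $C/h+C\sqrt t$. Markov's inequality gives
\begin{equation}\label{eq:dead}
\Pb(\A_t(\gamma\eta_t))\le\frac{C\sqrt t}{\gamma V_t}\longrightarrow0 .
\end{equation}

\emph{Step 2: the loss.} Outside $\A_t(\gamma\eta_t)$, every $s\in S_t$ has $|s-a|<\gamma\eta_t$, and we apply \eqref{eq:lossC}. On $\A_t(\gamma\eta_t)$ we apply \eqref{eq:master}. By \eqref{eq:quantile}, \eqref{eq:B} and H\"older's inequality,
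\begin{align*}
\E\Delta_{t+1}\le{}&\frac{\E\zeta_t^2}{4a}+\frac{C\gamma}t+\frac Ct\,\Pb(\A_t(\gamma\eta_t))^{1/3}\\
&+C\sum_{j\in J_t}\E\Lambda_t(h_j).
\end{align*}
By \eqref{eq:dead}, the third term sums over $t<T$ to $o(\log T)$.

For the fourth term, let $t_j$ be the first $t$ with $j\in J_t$, and let $\gamma_0=\min\{1,2/K\}$. Then $t_j\to\infty$ and $h_j\ge\gamma_0\eta_{t_j}$. By \eqref{eq:budget} and \eqref{eq:dead},
\[
\sum_{t\ge t_j}\E\Lambda_t(h_j)\le2\,\Pb(\A_{t_j}(\gamma_0\eta_{t_j}))\longrightarrow0
\]
as $j\to\infty$. Since $|J_T|\le C\log T$, the fourth term also sums to $o(\log T)$. As $\gamma$ is arbitrary,
\begin{equation}\label{eq:reduction}
\Delta^\pi(T)\le\frac1{4a}\sum_{t<T}\E\zeta_t^2+o(\log T).
\end{equation}
The remainder depends only on $\inf_tc_t$, the sequence $\{V_t\}$, and the quantities on which $C$ depends.

Finally, $F'(q)\ge1/L>0$. The central limit theorem for sample quantiles \cite[Corollary~21.5]{vdV} states that $\sqrt t\,\zeta_t$ then converges in law to a centered normal variable with variance $\alpha(1-\alpha)/F'(q)^2$. By \eqref{eq:quantile}, the variables $t\zeta_t^2$ are uniformly integrable. Hence $t\,\E\zeta_t^2\to4a\Gamma$, and \eqref{eq:reduction} proves the theorem. \qed

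\section{Proof of Theorem \ref{thm:lower}}

In instance $v$, the variables $\xi_t:=D_t-ap_t$ are independent and identically distributed. Their $\alpha$-quantile is $y_v=b+F^{-1}(\chi(v))$, where
\[
\chi(v)=\begin{cases}\alpha^2/(\alpha+v),&v\ge0,\\ 1-(1-\alpha)^2/(1-\alpha-v),&v\le0.\end{cases}
\]
The function $\chi$ is continuously differentiable near $0$, with $\chi(0)=\alpha$ and $\chi'(0)=-1$. So $y_v$ is Lipschitz in $v$, and its derivative equals $-1/F'(q)+o_\delta(1)$ almost everywhere on $[-\delta,\delta]$. Here $o_\delta(1)$ tends to zero with $\delta$, uniformly in $v$. The Fisher information of one observation is
\[
I(v)=\frac1{(\alpha+v)(1-\alpha-v)} .
\]

For small $\delta$, all instances with $|v|\le\delta$ fall in the interior case. Thus
\[
\Delta_t=\frac{(Y_t-y_v)^2}{4a},\qquad Y_t:=a(c_t-2p_t).
\]
Under any policy, $Y_t$ is a function of $\xi_1,\dots,\xi_{t-1}$ that does not depend on $v$.

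We use the van Trees inequality \cite{GL} in the following form. Suppose that the observation density is absolutely continuous in $v$, with a score of mean zero. Let $v$ have an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. If $\psi$ is absolutely continuous, then every estimator $Y$ based on $n$ observations satisfies
\[
\E(Y-\psi(v))^2\ge\frac{(\E\psi'(v))^2}{n\,\E I(v)+I_0},
\]
where the expectations include the prior.

Our densities are affine in $v$ and have a common support, so the inequality applies. Take the prior proportional to $(\delta^2-v^2)^2$ on $[-\delta,\delta]$, for which $I_0=10/\delta^2$. A supremum is at least an average, so
\[
\sup_{|v|\le\delta}\Delta_v^\pi(T)\ge\frac1{4a}\sum_{t=1}^T\frac{F'(q)^{-2}+o_\delta(1)}{(t-1)\,\E I(v)+10/\delta^2}.
\]
Divide by $\log T$, and let $T\to\infty$ and then $\delta\to0$. This gives \eqref{eq:lam}.

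Now suppose that $V_t/\sqrt t\to\infty$, and consider the tilted Chebyshev policy. For small $\delta$, the instances with $|v|\le\delta$ share the sequence $\{V_t\}$ and satisfy Assumption~\ref{ass} with constant $2L$. The derivation of \eqref{eq:reduction} did not use differentiability of $F$, so that bound holds uniformly over these instances. Their quantile functions are Lipschitz on $[\alpha-\delta,\alpha+\delta]$ with constant $1/F'(q)+o_\delta(1)$. By \eqref{eq:quantile}, each of them satisfies
\[
\E\zeta_t^2\le\big(F'(q)^{-2}+o_\delta(1)\big)\E(\beta_t-\alpha)^2+8L^2e^{-2t\delta^2}.
\]
The variable $\beta_t$ has a beta distribution, and $t\,\E(\beta_t-\alpha)^2\to\alpha(1-\alpha)$. Substituting into \eqref{eq:reduction} gives
\[
\limsup_{T\to\infty}\ \sup_{|v|\le\delta}\frac{\Delta_v^\pi(T)}{\log T}\le\Gamma+o_\delta(1),
\]
which completes the proof. \qed

\end{document}
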